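# Sharp bounds on the transient rank growth of the CG method for Lyapunov matrix equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the worst-case numerical ranks of the iterates and residuals of the CG method for a symmetric positive definite Lyapunov equation. The method starts from zero and runs in exact arithmetic without truncation. The numerical rank of an iterate counts its singular values above $\varepsilon$ times the norm of the solution. For a rank-one right-hand side and no preconditioner, it is at most twice the numerical rank of the solution at tolerance $\varepsilon/2$, plus $O(\varepsilon^{-2/3})$, whatever the matrix size, the iteration count and the condition number $\kappa$. An example built from a Sidon set and an arithmetic progression shows that the exponent $2/3$ is optimal. With one ADI or sign function step as preconditioner, using the standard parameter, the worst-case rank has order $\kappa^{1/4}\log(\kappa/\varepsilon)$. At fixed tolerance, these preconditioners can therefore raise the ranks of the iterates from $O(\log\kappa)$ to a power of $\kappa$.

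## 1. Introduction

We study the Lyapunov matrix equation

$$AX+XA=BB^T, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric positive definite with condition number $\kappa\ge2$, and $0\neq B\in\mathbb R^{n\times t}$. The singular values of $X$ decay exponentially [1]. This suggests applying the conjugate gradient (CG) method to (1.1) and storing the iterates $X_k$ and residuals $R_k$ in low-rank form.

Kressner, Plešinger and Tobler [3] developed such a method and extended it to parameter-dependent equations. In their experiments, the numerical ranks rise far above that of $X$ before they fall again [3, Fig. 2.1]. One step of the ADI or sign function iteration, used as a preconditioner, reduces this growth, but they identify it as a possible bottleneck of the approach. The present paper determines how large the growth can be and how much these preconditioners can be guaranteed to help.

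The effect of truncation on convergence has been analyzed by Palitta and Kürschner [9] and by Simoncini and Hao [11]. Without truncation, the exact ranks in a polynomial iteration grow at most linearly in $k$; see [4, Sec. 3]. The work closest to ours is that of Lungová and Plešinger [7], who bound the ranks in CG by the dimension of a Krylov subspace of $A$ and note that the intermediate growth is not yet fully understood. Combining linear growth with the classical convergence bound gives numerical ranks $O(t\sqrt\kappa\log(\kappa/\varepsilon))$ without a preconditioner. We know of no better general bound and of no earlier sharp lower bound in terms of $\kappa$ and $\varepsilon$.

Throughout, $X_0=0$ and $0<\varepsilon\le1/25$. We set

$$\operatorname{rank}_\varepsilon X_k=\#\{j:\sigma_j(X_k)>\varepsilon\|X\|_2\},\qquad \operatorname{rank}_\varepsilon R_k=\#\{j:\sigma_j(R_k)>\varepsilon\|R_0\|_2\}.$$

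The first definition includes the final iterate $X$. Table 1.1 shows our main result.

**Table 1.1.** *Largest numerical ranks over all $n,A,B,k$ for given $\kappa,\varepsilon,t$, divided by $t$, up to absolute constant factors.*

| Preconditioner | $X_k$ | $R_k$ |
|---|---|---|
| none | $\log\kappa\,\log\frac1\varepsilon+\sqrt\kappa\,\log\left(1+\frac{\varepsilon^{-2/3}}{\sqrt\kappa}\right)$ | $\kappa^{1/2}\log\frac\kappa\varepsilon$ |
| ADI(1) or Sign(1) | $\kappa^{1/4}\log\frac\kappa\varepsilon$ | $\kappa^{1/4}\log\frac\kappa\varepsilon$ |

In the upper left entry, the first term is the worst-case rank of the solution. The second term is the transient growth, and it never exceeds $\varepsilon^{-2/3}$.

In Section 2, we prove the upper bounds. The main observation is that a large CG error keeps the Ritz values away from the origin, so that the residual polynomial is close to one of low degree on the lower part of the spectrum.

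In Section 3, we construct the example behind the lower bounds. For general linear systems, the behavior of Krylov methods can largely be prescribed through the spectral measure; see Scott [10]. The difficulty here is that the spectral measure of (1.1) for $t=1$ is a convolution square.

In Section 4, we adapt the example to each of the three methods and complete the proof of Table 1.1.

REMARK 1.1. All results concern the exact CG sequence. The lower bounds apply to any implementation that stores this sequence to accuracy $\varepsilon$, but not to a truncated iteration that departs from it. Our threshold for $R_k$ is that of [3], up to a safety factor. For $X_k$ we use $\|X\|_2$ where [3] uses $\|X_k\|_2$, so that all methods are compared at the same absolute accuracy. See also Remark 4.3.

The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Upper bounds

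### 2.1. The polynomial form of preconditioned CG

Scale $A$ so that its extreme eigenvalues are $\kappa^{\pm1/2}$. With the standard parameter $\sqrt{\lambda_{\min}(A)\lambda_{\max}(A)}=1$, the preconditioners ADI(1) and Sign(1) of [3, Sec. 2.3] are

$$\mathcal P^{-1}(R)=2(A+I)^{-1}R(A+I)^{-1},\qquad \mathcal P^{-1}(R)=\tfrac12(R+A^{-1}RA^{-1}).$$

Without a preconditioner, $\mathcal P$ is the identity and the scaling plays no role.

We may assume $A=\operatorname{diag}(a_i)$. For no preconditioner, ADI(1) and Sign(1), respectively, the preconditioned Lyapunov operator multiplies entry $(i,l)$ by

$$s_{il}=a_i+a_l,\qquad s_{il}=1-\chi(a_i)\chi(a_l),\qquad s_{il}=f(a_i)+f(a_l), \tag{2.1}$$

where $\chi(a)=(a-1)/(a+1)$ and $f(a)=(a+1/a)/2$. Set $\beta=\kappa^{1/2}$ in the first case and $\beta=\kappa^{1/4}$ in the other two. Then $\max s_{il}/\min s_{il}\le\beta^2$.

We recall some standard facts [6]. The CG error and residual are

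$$(X-X_k)_{il}=r_k(s_{il})X_{il},\qquad (R_k)_{il}=r_k(s_{il})(BB^T)_{il}, \tag{2.2}$$

where $r_k$ minimizes $\int r^2d\omega$ over polynomials of degree at most $k$ with $r(0)=1$, and

$$\omega=\sum_{i,l}(a_i+a_l)X_{il}^2\,\delta_{s_{il}}.$$

We call $r_k$ the *$k$th residual polynomial of $\omega$*. If $\omega$ has more than $k$ support points, that is, if $X_k\ne X$, then $r_k$ is the orthogonal polynomial of degree $k$ for $s\,d\omega(s)$. Its zeros $\theta_1<\dots<\theta_k$ are the Ritz values, and $\theta_i$ exceeds the $i$th smallest support point of $\omega$.

We also use the bound $\sigma_{tm+1}(X)\le4e^{-\pi^2m/\log(4\kappa)}\|X\|_2$ from [1], which gives

$$\operatorname{rank}_\varepsilon X\le Ct\log\kappa\,\log(1/\varepsilon). \tag{2.3}$$

The first lemma records what follows from known results.

**LEMMA 2.1.** *For all three methods, $\operatorname{rank}_\varepsilon X_k$ and $\operatorname{rank}_\varepsilon R_k$ are at most $Ct\beta\log(\kappa/\varepsilon)$.*

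*Proof.* By (2.1), a polynomial of degree $k$ applied entrywise to $(s_{il})$ gives a matrix of rank at most $k+1$. The matrices $X_k$ and $R_k$ are entrywise products of such a matrix with $\mathcal P^{-1}(BB^T)$ and $BB^T$, respectively. Their ranks are therefore at most $2t(k+1)$.

The Chebyshev bound for the energy norm gives $\|R_k\|_F\le2\sqrt{\kappa t}\,e^{-2k/\beta}\|R_0\|_2$. Moreover, $\|X-X_k\|_F/\|X\|_2\le\kappa\|R_k\|_F/\|R_0\|_2$. For $k\ge C\beta\log(\kappa/\varepsilon)$ we thus have $\sigma_t(R_k)\le\varepsilon\|R_0\|_2$ and $\sigma_t(X-X_k)\le\frac\varepsilon2\|X\|_2$. Together with (2.3), this covers the remaining $k$. □

### 2.2. Approximability of $X_k$ without a preconditioner

In this subsection, $\mathcal P$ is the identity and $\|X\|_2=1$. We write $e_k=\int r_k^2d\omega$ and $q=e^{1/\sqrt\kappa}$. Let $\Pi_S$ be the spectral projector of $A$ for $(0,S]$. Compressing (1.1) shows that $\|\Pi_SBB^T\Pi_S\|_2\le2S$, and hence

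$$\|\Pi_SBB^T\Pi_S\|_F\le2\sqrt t\,S. \tag{2.4}$$

The next lemma is a variant of the classical $O(k^{-2})$ bound for $e_k$ (see [2]), with an interior Ritz value in place of the operator norm.

**LEMMA 2.2.** *If $X_k\neq X$, then $\theta_i\ge\dfrac{e_k}{512\,t}\,i^2q^{2(i-1)}$ for $i=1,\dots,k$.*

*Proof.* By (2.4), $\int_{[0,S]}s\,d\omega\le4tS^2$. Integration by parts gives $\omega([0,S])\le8tS$, and then

$$\int(1+s/x)^{-2}d\omega(s)\le8tx\qquad(x>0). \tag{2.5}$$

Let $\hat\omega$ be the Gauss quadrature rule for $\omega$ with nodes $\eta_1<\dots<\eta_{k+1}$. It is exact up to degree $2k+1$, so it has the same $r_k$ and $e_k$ as $\omega$. In particular, $\eta_i<\theta_i$. Gauss quadrature underestimates integrands whose even derivatives are positive, so (2.5) also holds for $\hat\omega$.

Let $m=\lceil i/2\rceil$ and $x=\theta_i/m^2$. The Fejér polynomial

$$p_1(\theta_i\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2$$

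has degree $m-1$ and $p_1(0)=1$. On $[0,\theta_i]$ it satisfies $0\le p_1(s)\le\min\{1,x/s\}\le2/(1+s/x)$. Let $p_2$ be the Chebyshev polynomial of degree $i-m$ for $[2\lambda_{\min}(A),2\lambda_{\max}(A)]$, normalized by $p_2(0)=1$. On that interval, $p_2^2\le4q^{-2(i-1)}$.

The polynomial $p_1p_2\prod_{l>i}(1-s/\eta_l)$ has degree $k$, equals $1$ at the origin, and vanishes at $\eta_{i+1},\dots,\eta_{k+1}$. At the other nodes, the product over $l$ lies in $[0,1]$. Minimality of $r_k$ and (2.5) give

$$e_k\le16q^{-2(i-1)}\cdot8tx\le512\,t\,\theta_i\,i^{-2}q^{-2(i-1)}.\qquad\square$$

**THEOREM 2.3.** *Let $\|X\|_2=1$ and use no preconditioner. For every $k$ and every integer $j\ge1$, there is an orthogonal projector $\Pi$ such that*

$$X_k=X-\Pi X\Pi+Y+Z,\qquad \operatorname{rank}Y\le t(j-1),\qquad \|Z\|_F\le\frac{280\sqrt t}{j}\,e^{-(j-1)/(2\sqrt\kappa)}.$$

*Consequently,*

$$\operatorname{rank}_\varepsilon X_k\le2\operatorname{rank}_{\varepsilon/2}X+2t\Big\lceil100\sqrt\kappa\,\log\Big(1+\frac{\varepsilon^{-2/3}}{\sqrt\kappa}\Big)\Big\rceil. \tag{2.6}$$

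*Proof.* The cases $k=0$ and $X_k=X$ are trivial. Otherwise put $d=e_k/(512t)$, $S=dj^2q^{j-1}/152$ and $\Pi=\Pi_S$.

Write $r_k(s)=\sum_m(-1)^m\alpha_ms^m$, so that $\alpha_m$ is the $m$th elementary symmetric function of the numbers $1/\theta_i$. The corresponding function of $1,2^{-2},3^{-2},\dots$ equals $\pi^{2m}/(2m+1)!$. For $m$ distinct indices $i$, the numbers $i-1$ sum to at least $m(m-1)/2$. Lemma 2.2 therefore gives, for $m\ge j$,

$$\alpha_m\le\frac{\pi^{2m}}{(2m+1)!\,d^mq^{m(m-1)}}\le\Big(\frac{19}{dm^2q^{m-1}}\Big)^m\le(8S)^{-m}.$$

The entries of $X_k$ are $(BB^T)_{il}\,(1-r_k(s))/s$ with $s=a_i+a_l$. Obtain $Y$ from $\Pi X_k\Pi$ by dropping the terms with $m\ge j$. Then $\operatorname{rank}Y\le t(j-1)$. For $s\le2S$ we have $\sum_{m\ge j}\alpha_ms^{m-1}\le\frac{2}{3S}4^{-j}$, so (2.4) yields

$$\|\Pi X_k\Pi-Y\|_F\le\tfrac43\sqrt t\,4^{-j}\le\sqrt t\,j^{-1}q^{-(j-1)/2}.$$

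Let $E=X-X_k$. All nonzero entries of $E-\Pi E\Pi$ have $a_i+a_l>S$. Hence

$$\|E-\Pi E\Pi\|_F\le\sqrt{e_k/S}\le279\sqrt t\,j^{-1}q^{-(j-1)/2}.$$

The decomposition follows from $X_k=X-\Pi X\Pi+\Pi X_k\Pi-(E-\Pi E\Pi)$.

Both $X$ and $\Pi X\Pi$ are positive semidefinite and have at most $\operatorname{rank}_{\varepsilon/2}X$ eigenvalues above $\varepsilon/2$. Their difference has at most twice that many singular values above $\varepsilon/2$. Also, $\sigma_{tj}(Z)\le280\,(jq^{(j-1)/3})^{-3/2}$. Let $j$ be the ceiling in (2.6). Since $(1+y)\log(1+y)\ge y$, we have $jq^{(j-1)/3}\ge100e^{-1/3}\varepsilon^{-2/3}$. Thus $\sigma_{tj}(Z)\le\varepsilon/2$, which proves (2.6). □

## 3. A residual with many large singular values

To treat the three methods together, we use

$$\Phi(z)=\int_0^ze^{-\tau y}dy,\qquad\tau\ge0,$$

and a weight $G$. Without a preconditioner, only $\Phi(z)=z$ and $G=1$ are needed. Let $J$ denote the matrix with ones on the antidiagonal and zeros elsewhere.

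**THEOREM 3.1.** *For every integer $j\ge1$ there are an integer $N\in[2j,Cj]$ and a number $L\in[cN^2,CN^2]$ with the following property. Let $0\le\tau\le1/(100L)$, and let $G:[0,2L]^2\to[1,2]$ be continuous. Then there exist a set $U\subset[1,2L]$ of at most $CN$ points, masses $\mu_u>0$ with $\sum_{u\in U}\mu_u\le2$, and $k\le CN$, such that*

$$\omega=\sum_{u,v\in U}\frac{G(u,v)\mu_u\mu_v}{\Phi(u+v)}\,\delta_{\Phi(u+v)} \tag{3.1}$$

*has more than $k$ support points and its $k$th residual polynomial $r$ satisfies the following.*

*(a) For a set $V\subset U\cap[0.99L,1.01L]$ of $2N$ points,*

$$\big[\sqrt{\mu_u\mu_v}\;r(\Phi(u+v))\big]_{u,v\in V}=\rho\,(J+F),\qquad|\rho|\ge c\sqrt N,\qquad\|F\|_F^2\le N/50.$$

*(b) $1\le r(-y)\le e^{C\sqrt y}$ for all $y\ge0$.*

The set $U$ will have two parts. About $\sqrt N$ small points have about $N$ distinct pairwise sums, and each sum attracts a Ritz value. The large points are an arithmetic progression $V$ and one extra point. Every sum in $V+V$ except the central one also attracts a Ritz value, which leaves only the antidiagonal in (a). The proof occupies the rest of this section.

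### 3.1. The small points

The following lemma combines the greedy construction of Sidon sets by Mian and Chowla [8] with a standard computation for canonical products [5].

**LEMMA 3.2.** *There are positive integers $\lambda_1<\lambda_2<\cdots$ with $\lambda_i\sim i^4$ whose sums $\lambda_i+\lambda_l$, $i\le l$, are distinct. The set $\Sigma$ of these sums satisfies*

$$\#(\Sigma\cap[0,z])=c_1z^{1/2}+c_2z^{3/8}+O(z^{1/4})\qquad(z>0) \tag{3.2}$$

*with $c_1,c_2>0$, and*

$$\prod_{y\in\Sigma\setminus\{z\}}|1-z/y|\ge c\exp(cz^{3/8})\qquad(z\in\Sigma). \tag{3.3}$$

*Proof.* Let $\psi(x)=x^{1/4}+x^{1/8}$. For a sufficiently large fixed $i_0$, the interval $\psi^{-1}([i+i_0,i+i_0+1))$ contains more than $i^3$ integers for every $i\geq1$. Choose $\lambda_i$ among them, avoiding all values $\lambda_a+\lambda_b-\lambda_l$ with $a,b,l<i$. This makes the sums distinct.

The counting function of $(\lambda_i)$ is $\psi(x)+O(1)$. Replace it by $\psi$ in one variable at a time. For $z\geq1$, the number of ordered pairs with sum at most $z$ is then

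$$\int_0^z\psi(z-x)\,d\psi(x)+O(z^{1/4}).$$

Evaluating the beta integrals gives (3.2), which is trivial for $z<1$.

Fix $z\in\Sigma$ and let $m(y)$ be the counting function of $\Sigma\setminus\{z\}$. By integration by parts, the logarithm of the product in (3.3) is

$$\mathrm{p.v.}\int_0^\infty\frac{z\,m(y)}{y(z-y)}\,dy.$$

For $0<\alpha<1$, a term $y^\alpha$ in $m(y)$ contributes $\pi\cot(\pi\alpha)z^\alpha$. This vanishes for $\alpha=1/2$ and is positive for $\alpha=3/8$. The remainder $D(y)=O(y^{1/4})$ contributes $O(z^{1/4}\log z)$ from $|y-z|\ge1/2$. On $|y-z|<1/2$, the function $m$ is constant, so $zD(y)/y$ has a uniformly bounded derivative and the contribution is $O(1)$. This proves (3.3). □

### 3.2. The measure

Let $\Gamma\ge200$ be a large constant and $\gamma\in(0,1)$ a small constant, both fixed below. Until the last paragraph of this section, $c$ and $C$ do not depend on them. Let $p$ be sufficiently large in terms of $\Gamma$ and $\gamma$, and put

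$$S=\lambda_p,\qquad K=\frac{p(p+1)}2,\qquad N=\Big\lfloor\frac K{100}\Big\rfloor,\qquad L=\Gamma S,\qquad h=\frac S{200N}.$$

Note that $S\sim4K^2$. For parameters $w>0$ and $0<\eta\le h/8$, the set $U$ consists of

- the points $\lambda_i$, $i\le p$, with masses $i^{-2}$;
- the points of $V=\{L+(l-\frac12)h:-N<l\le N\}$, with masses $w$;
- the point $L+\eta$, with mass $Nw$.

Since $0.97\le\Phi'\le1$ on $[0,3L]$, the map $\Phi$ changes distances only slightly. The support of (3.1) has three parts.

1. Sums of two small points give $\Phi(\Sigma_0)$, where $\Sigma_0\subset\Sigma\cap[0,2S]$ has $K$ elements.
2. Mixed sums give points of $I=\Phi([L-S,L+2S])\subset[0.98L,1.01L]$.
3. Sums of two large points give $s_*=\Phi(2L)\in[1.98L,2L]$ and $\Phi(\Sigma_1)$, where $\Sigma_1$ consists of the $6N-1$ such sums other than $2L$.

The points of $\Sigma_1\cup\{2L\}$ lie within $S/100$ of $2L$. Any two of them are at least $h/4$ apart, except for the pair $2L$, $2L+2\eta$. We write $\omega_s$ for the mass of $\omega$ at $s$, and $\theta_*=\Phi(2L+2\eta)$.

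The gaps between $\lambda_1,\dots,\lambda_p$ are $o(S)$, so we can select 50 of these points with mutual distances at least $S/100$. Adding $V$ to them shows that

$$I\text{ contains }100N\text{ support points of }\omega\text{ with mutual distances at least }h/2. \tag{3.4}$$

Write $x\approx y$ if $C^{-N}\le x/y\le C^N$. For large $p$, fixed powers of $N$, $S$, $\Gamma$ and $\gamma$ are all $\approx1$. We will use an elementary estimate: if $m+1$ real points are at least $h/4$ apart, the distances from one of them to all the others have product at least

$$\min_i\,(h/4)^m\,i!\,(m-i)!\ge(h/8)^mm!\approx S^m\qquad(N\le m\le100N). \tag{3.5}$$

Define

$$Q(s)=\prod_{z\in\Sigma_0\cup\Sigma_1}\big(1-s/\Phi(z)\big).$$

By (3.2), the $i$th element of $\Sigma_0$ lies between $ci^2$ and $2S$, so $\prod_{z\in\Sigma_0}(S/z)\approx1$. For $s\in[L/2,3L]$, the factors from $\Sigma_0$ therefore have a product of modulus $\approx\Gamma^{100N}$. Applying (3.5) to the factors from $\Sigma_1$, we obtain, uniformly in $\eta$,

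$$|Q|\approx\Gamma^{100N}\text{ on }I,\qquad|\theta Q'(\theta)|\approx\Gamma^{94N}\text{ for }\theta\in\Phi(\Sigma_1),\qquad|Q(s_*)|\approx\eta\,\Gamma^{94N}. \tag{3.6}$$

### 3.3. A candidate for the residual polynomial

Put $\zeta=3L/2$. Let $g$ be the orthogonal polynomial of degree $75N$, with $g(0)=1$, for the positive measure

$$sQ(s)^2(1-s/\zeta)(1-s/s_*)\,d\omega(s)\quad\text{restricted to }I.$$

It exists by (3.4) and has all its zeros in $I$. It depends continuously on $\eta$. It does not depend on $w$, because $\omega|_I$ is proportional to $w$. Our candidate is

$$\tilde r(s)=Q(s)(1-s/\zeta)g(s),\qquad k=\deg\tilde r=K+81N.$$

Choose $w=w(\eta)$ so that

$$\int_I\frac{s}{\zeta-s}\,\tilde r^2d\omega=\frac{s_*}{s_*-\zeta}\,\omega_{s_*}\tilde r(s_*)^2. \tag{3.7}$$

The left side is a positive multiple of $w$ and the right side is a positive multiple of $w^2$. Thus $w(\eta)>0$ is well defined and continuous. With this choice,

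$$\int\tilde r(s)\,sQ(s)P(s)\,d\omega(s)=0\qquad\text{whenever }\deg P\le75N. \tag{3.8}$$

Indeed, (3.8) holds for multiples of $1-s/s_*$ by the definition of $g$, and for $P=g$ by (3.7). These polynomials span the space, since $g(s_*)\ne0$.

It remains to choose $\eta$. Let $e_I=\int_I\tilde r^2d\omega$ and $e_*=\omega_{s_*}\tilde r(s_*)^2$. The locations of $I$ and $s_*$, together with (3.7), give

$$e_*\le e_I\le3e_*. \tag{3.9}$$

Since $I$ has length at most $3S$, we have $|g|\le C^N\Gamma^{-75N}$ on $I$. The leading coefficient of $g$ has modulus $\approx L^{-75N}$, and it equals the divided difference of $g$ at any $75N+1$ of the points in (3.4). By (3.5), $|g|\ge C^{-N}\Gamma^{-75N}$ at one of these points. The mass of that point and the total mass of $I$ are both $\approx w$. On $[1.9L,2.1L]$ we have $|(1-s/\zeta)g(s)|\approx1$. Hence (3.6) gives

$$e_I\approx w\,\Gamma^{50N},\qquad e_*\approx w^2\eta^2\,\Gamma^{188N}.$$

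By (3.9), $w\approx\eta^{-2}\Gamma^{-138N}$ and $e_*\approx\eta^{-2}\Gamma^{-88N}$. For large $\Gamma$ and $p$, we thus have $e_*<\gamma$ at $\eta=h/8$, while $e_*\to\infty$ as $\eta\to0$. By continuity, we can fix $\eta$ so that

$$e_*=\gamma,\qquad\eta\approx\Gamma^{-44N},\qquad w\approx\Gamma^{-50N}. \tag{3.10}$$

We take $\Gamma$ large enough that $\eta$ and $w$ are exponentially small in $N$. In particular, $\sum_u\mu_u\le\pi^2/6+3Nw\le2$.

### 3.4. Comparison with the residual polynomial

Let $r$ be the $k$th residual polynomial of $\omega$, let $d=\tilde r-r$, and let $\|\cdot\|$ be the norm of $L^2(\omega)$. We claim that

$$\|d\|^2\le\gamma/400. \tag{3.11}$$

For each zero $\theta$ of $Q$, define

$$\ell_\theta(s)=\frac{s\,\tilde r(s)}{(s-\theta)\,\theta\tilde r'(\theta)},\qquad m_\theta=\int\ell_\theta\,\tilde r\,d\omega=\frac1{\theta\tilde r'(\theta)}\int_{I\cup\{s_*\}}\frac{s}{s-\theta}\,\tilde r^2d\omega.$$

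The polynomial $d-\sum_\theta d(\theta)\ell_\theta$ vanishes at the origin and at the zeros of $Q$, so it equals $sQP$ with $\deg P\le75N$. Since $d(0)=0$, minimality of $r$ gives $\int r(s)\,d(s)\,d\omega(s)=0$. With (3.8), this yields $\|d\|^2=\sum_\theta d(\theta)m_\theta$. By the Cauchy–Schwarz inequality,

$$\|d\|^2\le\sum_\theta m_\theta^2/\omega_\theta. \tag{3.12}$$

We estimate the terms of this sum in three groups.

*Small nodes.* Let $\theta=\Phi(z)$ with $z\in\Sigma_0$. The number $|\theta\tilde r'(\theta)|$ is the product of $|1-\theta/\theta'|$ over the other zeros $\theta'$ of $\tilde r$. We have $\Phi(y)-\Phi(z)=e^{-\tau z}\Phi(y-z)$, and $\Phi(x)/x$ is positive and nonincreasing on $\mathbb R$. Therefore

$$|1-\Phi(z)/\Phi(y)|\ge e^{-\tau z}|1-z/y|.$$

The $81N\le K$ zeros outside $\Phi(\Sigma_0)$ exceed $L/2$, so each contributes a factor of at least $e^{-4z/L}$. Thus

$$|\theta\tilde r'(\theta)|\ge e^{-5Kz/L}\prod_{y\in\Sigma_0\setminus\{z\}}|1-z/y|.$$

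Every $y\in\Sigma\setminus\Sigma_0$ exceeds $S\ge z/2$ and so has $|1-z/y|\le1$. By (3.2), at least $cK$ of these $y$ lie in $(2S,4S]$. For sufficiently large $\Gamma$, it follows that

$$\prod_{y\in\Sigma\setminus\Sigma_0}|1-z/y|\le e^{-cKz/(4S)}\le e^{-5Kz/L}.$$

Hence $|\theta\tilde r'(\theta)|$ is at least the infinite product in (3.3). Moreover, $\omega_\theta\ge cz^{-2}$ because $i^{-2}\ge c\lambda_i^{-1/2}$, and $|m_\theta|\le8\gamma/|\theta\tilde r'(\theta)|$ by (3.9). The small nodes therefore contribute at most

$$C\gamma^2\sum_{z\ge1}z^2e^{-cz^{3/8}}\le C_0\gamma^2$$

to (3.12), with an absolute constant $C_0\ge1$.

*Large nodes other than $\theta_*$.* Here $|s/(s-\theta)|\le CL/h$ on $I\cup\{s_*\}$, $|\theta\tilde r'(\theta)|\approx\Gamma^{94N}$, and $\omega_\theta\approx w^2\approx\Gamma^{-100N}$. These nodes contribute at most $C^N\Gamma^{-88N}$, which tends to zero as $p\to\infty$ if $\Gamma$ is large. This is the last condition on $\Gamma$.

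*The node $\theta_*$.* The part of $m_{\theta_*}$ coming from $I$ is bounded as in the previous case. The remaining part is $\omega_{s_*}\tilde r(s_*)\ell_{\theta_*}(s_*)$. The value $\ell_{\theta_*}(s_*)$ is a product of $k$ factors $1+O(\eta/h)$, so it is bounded by (3.10). We also have $\omega_{s_*}\le4Nw^2/s_*$ and $\omega_{\theta_*}\ge N^2w^2/\theta_*$. This part therefore contributes $O(\gamma\,\omega_{s_*}/\omega_{\theta_*})=O(1/N)$.

Altogether, $\|d\|^2\le C_0\gamma^2+o(1)$ as $p\to\infty$, uniformly in $\tau$ and $G$. Taking $\gamma=1/(800C_0)$ proves (3.11).

*Proof of (a).* For $u,v\in V$, the value $\tilde r(\Phi(u+v))$ vanishes unless $u+v=2L$. The matrix in (a) is therefore $\rho(J+F)$, with $\rho=w\tilde r(s_*)$ and $\rho F_{uv}=-w\,d(\Phi(u+v))$. From $\gamma=e_*\le4N\rho^2/s_*$ and (3.11), we get

$$\rho^2\ge\frac{\gamma s_*}{4N}\ge c\gamma N,\qquad\rho^2\|F\|_F^2\le2s_*\|d\|^2\le\frac{N\rho^2}{50}.$$

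*Proof of (b).* For $i\le k$, the $i$th support point of $\omega$ is at least $ci^2$. This follows from (3.2) for $i\le K$, and from $L\ge ck^2$ otherwise. The same bound holds for the $i$th zero of $r$. Hence $1\le r(-y)\le\prod_{i\ge1}(1+y/(ci^2))\le e^{C\sqrt y}$.

Now $\Gamma$ and $\gamma$ are absolute constants, and the construction works for all $p$ beyond an absolute threshold. Consecutive values of $N$ have bounded ratio, so one of them lies in $[2j,Cj]$. This completes the proof of Theorem 3.1. □

## 4. Lower bounds

### 4.1. Singular values of iterates and residuals

Recall that $\beta=\kappa^{1/2}$ without a preconditioner and $\beta=\kappa^{1/4}$ otherwise.

**THEOREM 4.1.** *Let $\kappa\ge2$ and $j\ge1$. For each inequality below and each method named with it, there are a symmetric positive definite matrix $A$ of order at most $Cj$ and condition number $\kappa$, a vector $B=b$, and a step $k\le Cj$ for which it holds:*

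$$\sigma_j(X_k)\ge c\,j^{-3/2}e^{-Cj/\beta}\,\|X\|_2\qquad\text{(no preconditioner)}, \tag{4.1}$$

$$\sigma_j(X_k)\ge c\,j^{1/2}e^{-Cj/\beta}\,\|X\|_2\qquad\text{(ADI(1), Sign(1))}, \tag{4.2}$$

$$\sigma_j(R_k)\ge c\,j^{1/2}e^{-Cj/\beta}\,\|R_0\|_2\qquad\text{(all three methods)}. \tag{4.3}$$

*Proof.* We use Theorem 3.1 and take $A=\operatorname{diag}(a_u)$ and $b=(b_u)$, with $u\in U$ and $b_u>0$. The two endpoints of the desired spectral interval are added as eigenvalues with zero components of $b$, so that the condition number is exactly $\kappa$. In each case we will arrange that

$$s_{uv}\propto\Phi(u+v)+y,\qquad\frac{s_{uv}\,b_u^2b_v^2}{a_u+a_v}\propto G(u,v)\mu_u\mu_v,\qquad0\le y\le CL/\beta^2, \tag{4.4}$$

with proportionality factors independent of $u,v$. The orthogonality measure of CG is then an affine image of a multiple of the one for (3.1). Consequently,

$$r_k(s_{uv})=r(\Phi(u+v))/r(-y),\qquad1\le r(-y)\le e^{Cj/\beta}.$$

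By (2.2), the $V\times V$ blocks of $X-X_k$ and $R_k$ have the form

$$\frac{\rho}{r(-y)}\,H\circ(J+F),$$

where $\circ$ is the entrywise product. For the residual, $H_{uv}=b_ub_v/\sqrt{\mu_u\mu_v}$. For the error, this expression is divided by $a_u+a_v$.

Suppose that the entries of $H$ lie in $[h_0,2h_0]$. Then $H\circ J$ has $N$ eigenvalues of each sign with modulus at least $h_0$. Fewer than $N/2$ singular values of $H\circ F$ exceed $h_0/2$, since $\|H\circ F\|_F^2\le4h_0^2N/50$. By Weyl's inequalities, the block has at least $N/2\ge j$ eigenvalues of each sign with modulus at least

$$c\,h_0\,j^{1/2}e^{-Cj/\beta}. \tag{4.5}$$

By interlacing, so does the full matrix. Thus (4.5) is a lower bound for $\sigma_j(R_k)$ in the case of the residual. In the case of the error, it is a lower bound for $\sigma_j(X_k)$, because $X_k\succeq-(X-X_k)$. It remains to specify the data.

*No preconditioner.* Take $\tau=0$, $G=1$ and

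$$a_u=u+\xi,\qquad b_u^2=\mu_u,\qquad\xi=2L/(\kappa-1).$$

Then $a_u\in[\xi,\kappa\xi]$, and (4.4) holds with $y=2\xi$. We have $\|X\|_2\le\operatorname{tr}X\le1$ and $\|R_0\|_2\le2$. We can take $h_0\ge1/(7L)\ge cj^{-2}$ for the error and $h_0=1$ for the residual. This gives (4.1) and (4.3).

*ADI preconditioner.* Take $\tau=1/(100L)$ and $G=1$. With $\chi_0=\chi(\sqrt\kappa)$, define $a_u\in(1,\sqrt\kappa]$ and $b_u$ by

$$\chi(a_u)=\chi_0e^{-\tau u},\qquad b_u^2=(a_u+1)\mu_u.$$

Then $s_{uv}=1-\chi_0^2+\chi_0^2\tau\Phi(u+v)$, and the weights in (4.4) equal $2\mu_u\mu_v$. So (4.4) holds with $y=(\chi_0^{-2}-1)/\tau\le CL/\sqrt\kappa$.

*Sign function preconditioner.* Take $\tau=0$ and $\xi=2L/(f(\sqrt\kappa)-1)$. For $u\in[0,2L]$, define $a_u\in[\kappa^{-1/2},1]$ by $f(a_u)=1+u/\xi$, and put

$$G(u,v)=1+a_ua_v,\qquad b_u^2=a_u\mu_u.$$

Then $s_{uv}=(u+v+2\xi)/\xi$, and the weights equal $G(u,v)\mu_u\mu_v/2$. So (4.4) holds with $y=2\xi\le CL/\sqrt\kappa$.

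For both preconditioners, $b_u^2/(a_u\mu_u)\in[1,2]$, and hence $\|X\|_2\le\operatorname{tr}X\le2$. The explicit formulas

$$a_u=\coth\frac{\tau u-\log\chi_0}{2},\qquad a_u=\exp\big(-\operatorname{arcosh}(1+u/\xi)\big)$$

both give $|d\log a_u/d\log u|\le1$. So $a_u$ varies on $V$ by a factor of at most $1.03$, and we can take $h_0\ge0.49$ for the error. This proves (4.2).

Finally, replace $(A,b)$ by $(A^{-1},A^{-1/2}b)$. For either preconditioner, this changes neither $s_{uv}$ nor the weights in (4.4). The new data satisfy $b_u^2/\mu_u\in[1,2]$. Hence $\|R_0\|_2\le4$ and $h_0=1$ for the residual, which proves (4.3). □

### 4.2. Numerical ranks

**THEOREM 4.2.** *Let $\kappa\ge2$, $0<\varepsilon\le1/25$ and $t\ge1$. For exact CG with $X_0=0$, the suprema of $\operatorname{rank}_\varepsilon X_k$ and $\operatorname{rank}_\varepsilon R_k$ over all equations (1.1) and all $k$ lie between $ct$ and $Ct$ times the corresponding entries of Table 1.1.*

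*Proof.* The upper bounds are Lemma 2.1 and Theorem 2.3, combined with (2.3).

For the lower bounds it suffices to take $t=1$. Indeed, replacing $(A,b)$ by $(I_t\otimes A,I_t\otimes b)$ leaves $r_k$ unchanged and repeats every singular value $t$ times. All the suprema are at least $1$, as $X$ and $R_0$ show.

In (4.2) and (4.3), take $j=\lceil\alpha\beta\log(\kappa/\varepsilon)\rceil$ with $C\alpha=1/16$. Then

$$c\,j^{1/2}e^{-Cj/\beta}\ge c'\kappa^{1/8}(\varepsilon/\kappa)^{1/16}\ge c'\varepsilon\,(\kappa/\varepsilon)^{1/16}.$$

This exceeds $\varepsilon$ unless $\kappa/\varepsilon$ is bounded by an absolute constant, in which case the lower bound $1$ suffices. Three entries of the table follow.

In (4.1), put $x=\varepsilon^{-2/3}/\sqrt\kappa$ and $j=\lfloor\alpha\sqrt\kappa\log(1+x)\rfloor$, with a small absolute constant $\alpha$. We may assume $j\ge1$. Then

$$j\,e^{2Cj/(3\sqrt\kappa)}\le\alpha\sqrt\kappa\,\sqrt{1+x}\,\log(1+x)\le\alpha\,\varepsilon^{-2/3}.$$

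For small $\alpha$, this gives $\sigma_j(X_k)>\varepsilon\|X\|_2$ and hence the second term of the remaining entry.

The first term is attained by $X$ itself for a standard Cauchy matrix. Let $h=\pi^2/\log(1/\varepsilon)\le\pi$, and take $a_i=b_i^2=e^{2hi}$ for $0\le i\le(\log\kappa)/(2h)$. Add the eigenvalue $\kappa$ with a zero component of $b$, as before. The nonzero block of $X$ is the Toeplitz matrix with entries $\frac12\operatorname{sech}(h(i-l))$, and its norm is at most $\pi/h$. By Poisson summation, its symbol on $[-\pi,\pi]$ is

$$\frac\pi{2h}\sum_{m\in\mathbb Z}\operatorname{sech}\frac{\pi(\varphi+2\pi m)}{2h}\ge\frac\pi{2h}\sqrt\varepsilon>\frac{\pi}{h}\,\varepsilon.$$

All eigenvalues of the block therefore exceed $\varepsilon\|X\|_2$, and $\operatorname{rank}_\varepsilon X\ge\log\kappa\,\log(1/\varepsilon)/(2\pi^2)$. The larger of the two terms is at least half their sum. □

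REMARK 4.3. The examples also give lower bounds for the threshold $\varepsilon\|X_k\|_2$ of [3]. The measure (3.1) satisfies $\int r^2d\omega\le\int d\omega\le C$. By (2.2), this implies $\|X-X_k\|_F\le C$ in the example for (4.1), and $\|X-X_k\|_F\le C\sqrt L\le Cj$ in those for (4.2). Thus (4.1) remains true with $\|X_k\|_2$ in place of $\|X\|_2$, and so does (4.2) with $j^{-1/2}$ in place of $j^{1/2}$. The lower bounds of Table 1.1 persist for this threshold without a preconditioner, and with either preconditioner when $\varepsilon\le\kappa^{-1/4}$.

## 5. Conclusions and future work

Without a preconditioner, the transient rank growth of the exact CG iterates levels off at order $t\varepsilon^{-2/3}$ as the condition number increases, and this order is attained. The worst-case ranks of the residuals keep growing with $\kappa$. The one-step ADI and sign function preconditioners reduce the worst-case residual rank by a factor of order $\kappa^{1/4}$. They also remove the condition-independent bound on the growth of the iterates, and for them the elementary estimate of Lemma 2.1 cannot be improved. Since constant coefficients are a special case of parameter-dependent ones, the lower bounds carry over to the first two multilinear ranks of the untruncated tensor method in [3].

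Our examples have specially designed spectra, and the sharp rates for particular discretized differential operators may be smaller. It also remains open to treat preconditioners with several steps, and to determine whether a truncated iteration that leaves the exact CG sequence can keep its convergence rate with smaller ranks.
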